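\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{A Short Proof of the Maximum Principle for Stochastic Evolution Equations with Jumps, Convex Control Domain and One Terminal Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meng, Shi and Tang used Ekeland's variational principle to obtain a maximum principle for a coercive stochastic evolution equation with jumps, with continuously differentiable Lipschitz coefficients, a convex control domain and one scalar constraint $\EE[\phi(X(T))]=0$. We prove their theorem, under their assumptions, by working at the optimal pair only. One duality identity gives the Fr\'echet derivatives of the cost and the constraint. The intermediate value theorem and a supporting line in the plane then give the multipliers. The proof needs no penalization, no approximation of the state by a variational equation and no convergence of adjoint processes. It also shows that the cost multiplier can be taken nonnegative.
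\end{abstract}

\section{Introduction}

Consider, in a Gelfand triple $V\subset H\subset V^*$, the controlled equation
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
dX(t)={}&[A(t)X(t)+b(t,X(t),u(t))]\,dt+[B(t)X(t)+g(t,X(t),u(t))]\,dW(t)\\
&+\int_E\sigma(t,e,X(t-),u(t))\,\tilde N(de,dt),\qquad t\in[0,T],\\
X(0)={}&x_0\in H,
\end{aligned}
\right.
\end{equation}
where $W$ is a Brownian motion, $\tilde N$ is a compensated Poisson random measure, and $u$ takes values in a convex set $U_{ad}$. The aim is to minimize
\begin{equation}\label{eq:cost}
J(u)=\EE\bigg[\int_0^T l(t,X(t),u(t))\,dt+\Phi(X(T))\bigg]
\end{equation}
under the scalar state constraint
\begin{equation}\label{eq:constraint}
G(u):=\EE[\phi(X(T))]=0 .
\end{equation}

Necessary conditions for controlled stochastic evolution equations go back to Bensoussan \cite{Ben}. For equations with jumps, {\O}ksendal, Proske and Zhang \cite{OPZ} gave sufficient conditions. Tang and Meng \cite{TM} treated \eqref{eq:state}--\eqref{eq:cost} without a constraint, by expanding the state with a variational equation. The maximum principle for \eqref{eq:state}--\eqref{eq:constraint} is due to Meng, Shi and Tang \cite[Theorem 4.5]{MST}. They penalize the constraint, select approximate minimizers by Ekeland's principle, and perturb each of these. This produces a two-parameter family of multipliers and adjoint equations, which must be followed through two successive limits. Their argument is written for a bounded set of controls, and the reduction to that case is asserted without proof.

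We know of no other proof of that theorem, but related problems have been treated without penalization. Bonnans and Silva \cite{BS} and Jourani and Silva \cite{JS} apply Lagrange multiplier theory to finite-dimensional diffusions. Frankowska and L\"u \cite{FL} combine a variational equation with separation in spaces of processes, for evolution equations with Wiener noise and inequality constraints. In abstract optimization, Halkin \cite{Hal} and Michel \cite{Mic} showed that a multiplier rule with equality constraints needs only differentiability at the minimizer and continuity near it. Their proofs, like the extensions in \cite{Blot,Yil}, rest on fixed point theorems.

Our purpose is to give a short proof of the theorem of \cite{MST}, under the hypotheses recalled in Assumption \ref{ass}. It has two steps.
\begin{enumerate}
\item Keep the adjoint process fixed at the optimal pair. Then It\^o's formula writes the increment of $\lambda J+\mu G$ exactly as a linear term plus the Taylor remainders of two \emph{real-valued} functions. A Lipschitz bound on the state makes these remainders negligible. Thus $J$ and $G$ are differentiated without differentiating the state.
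\item Since there is one constraint, the two derivatives map the controls onto a convex set in the plane. If no multiplier existed, there would be a segment of controls, all cheaper than the optimal one, along which $G$ changes sign. One of them would be feasible.
\end{enumerate}
The ingredients are classical, and the contribution is to show that they suffice. The identity in the first step is the one behind sufficiency theorems of Mangasarian type \cite{Man,OPZ}. It also appears in \cite[Lemma 4.2]{MST}, with an adjoint process that moves with the perturbation. The second step is Michel's argument, as presented in \cite[Section 5]{Yil}, carried out on a convex set and with the intermediate value theorem in place of a fixed point theorem. As by-products, we get $\lambda\ge0$ and need no reduction to a bounded set of controls.

Section 2 states the problem. Section 3 proves three elementary lemmas, and Section 4 deduces the maximum principle. The Appendix states the background facts that we quote: It\^o's formula, solvability of forward equations and martingale representation. It also checks that the adjoint equation is well posed, a fact that \cite{MST} quotes. No result of \cite{MST} is used.

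\section{Problem formulation}

Let $(\Omega,\mathscr F,\mathbb P)$ be complete. It carries a real Brownian motion $W$ and an independent stationary Poisson point process on a Borel set $E\subset\mathbb R$, with finite characteristic measure $\nu$ and compensated counting measure $\tilde N$. We use the augmented filtration $\{\mathscr F_t\}$ that they generate.

The spaces $V,H,U$ are separable real Hilbert spaces, and $V$ is continuously and densely embedded in $H$. Put
\[
H_\nu=L^2(E,\nu;H),\qquad \mathbb H=H\times H\times H_\nu .
\]
We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$, $U$, $H_\nu$ and their products, and $\la\cdot,\cdot\ra$ for duality pairings. For a separable Hilbert space $K$, let $M^2(K)$ be the Hilbert space of predictable $K$-valued processes that are square integrable for $dt\otimes d\mathbb P$. Let $S^2(H)$ be the space of adapted c\`adl\`ag $H$-valued processes with $\EE\sup_t|Y(t)|^2<\infty$. Such a process agrees $dt\otimes d\mathbb P$-a.e.\ with its left limit, and we identify the two in $M^2$. All $L^2$ norms are written $\|\cdot\|_2$, and $C$ denotes a deterministic constant whose value may vary.

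\begin{definition}
Let $U_{ad}\subset U$ be nonempty, closed and convex. The set of admissible controls is
\[
\cA=\{u\in M^2(U): u(t)\in U_{ad}\ \ dt\otimes d\mathbb P\text{-a.e.}\}.
\]
\end{definition}

A measurable adapted process agrees a.e.\ with a predictable one, so predictability is no restriction. We abbreviate
\[
z=(x,u)\in H\times U_{ad},\qquad f(t,z)=\big(b(t,z),g(t,z),\sigma(t,\cdot,z)\big)\in\mathbb H .
\]
The hypotheses are those of \cite[Assumption 2.1]{MST}.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] The operators $A(t,\omega)\in\mathscr L(V,V^*)$ and $B(t,\omega)\in\mathscr L(V,H)$ are weakly predictable and uniformly bounded. For some $\alpha>0$ and $\kappa\in\mathbb R$,
\begin{equation}\label{eq:coercive}
\la A(t)y,y\ra+|B(t)y|^2\le\kappa|y|^2-\alpha\|y\|_V^2,\qquad y\in V.
\end{equation}
\item[(ii)] The $H$-valued maps $b,g,\sigma$ are jointly measurable, with the predictable $\sigma$-field on $[0,T]\times\Omega$, and $f(\cdot,0,0)\in M^2(\mathbb H)$. For a.e.\ $(t,\omega,e)$ they have continuous G\^ateaux derivatives in $z$, bounded by $C$.
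\item[(iii)] The real function $l$ is measurable in the same sense, and the real functions $\Phi,\phi$ are $\mathscr F_T\otimes\mathscr B(H)$-measurable. For a.e.\ $(t,\omega)$ they have continuous G\^ateaux derivatives in $z$ and $x$ respectively, and
\begin{align*}
|l(t,z)|&\le C(1+|z|^2), & |l_z(t,z)|&\le C(1+|z|),\\
|\Phi(x)|+|\phi(x)|&\le C(1+|x|^2), & |\Phi_x(x)|+|\phi_x(x)|&\le C(1+|x|).
\end{align*}
\end{enumerate}
\end{assumption}

As usual, continuity of a derivative means continuity in norm. Since $\nu(E)<\infty$, the map $f$ is uniformly Lipschitz in $z$. By Lemma \ref{lem:forward}, each $u\in\cA$ determines a unique solution $X^u\in M^2(V)\cap S^2(H)$ of \eqref{eq:state}. In particular, $J(u)$ and $G(u)$ are finite.

\begin{problem}\label{prob}
Minimize $J(u)$ over all $u\in\cA$ with $G(u)=0$.
\end{problem}

If $\bar u$ is a minimizer and $\bar X=X^{\bar u}$, we call $(\bar u;\bar X)$ an optimal pair.

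\section{Multiplier rule and basic estimates}

The first lemma takes the place of Ekeland's principle. It holds for any convex subset $\cA$ of a real Hilbert space and any real functions $J,G$ on $\cA$. We write $(\cdot,\cdot)_2$ for the inner product of that space, which will be $M^2(U)$.

\begin{lemma}\label{lem:multiplier}
Let $G$ be continuous, and let $\bar u$ minimize $J$ on $\{u\in\cA:G(u)=0\}$. Suppose there are vectors $h_0,h_1$ such that, as $u\to\bar u$ in $\cA$,
\[
J(u)=J(\bar u)+(h_0,u-\bar u)_2+o(\|u-\bar u\|_2),\qquad
G(u)=(h_1,u-\bar u)_2+o(\|u-\bar u\|_2).
\]
Then there are $\lambda\ge0$ and $\mu\in\mathbb R$ with $\lambda^2+\mu^2=1$ such that $(\lambda h_0+\mu h_1,v-\bar u)_2\ge0$ for all $v\in\cA$.
\end{lemma}

\begin{proof}
Put $j(v)=(h_0,v-\bar u)_2$ and $\gamma(v)=(h_1,v-\bar u)_2$, and consider the convex set
\[
Q=\{(j(v)+s,\gamma(v)):v\in\cA,\ s\ge0\}\subset\mathbb R^2 .
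\]
Suppose that $0$ is an interior point of $Q$. Then there are $\delta>0$ and $v_\pm\in\cA$ with $j(v_\pm)\le-\delta$ and $\gamma(v_\pm)=\pm\delta$. As $\rho\downarrow0$, uniformly for $v$ in the bounded segment $[v_-,v_+]$,
\[
J(\bar u+\rho(v-\bar u))\le J(\bar u)-\rho\delta+o(\rho),\qquad
G(\bar u+\rho(v-\bar u))=\rho\gamma(v)+o(\rho).
\]
Fix $\rho\in(0,1]$ for which both errors are less than $\rho\delta$ in absolute value. On the segment joining the two points $\bar u+\rho(v_\pm-\bar u)\in\cA$ we then have $J<J(\bar u)$, and $G$ has opposite signs at the two ends. So $G$ vanishes somewhere on this segment, which contradicts the minimality of $\bar u$.

Hence $0$ is not interior to $Q$, and $Q$ lies in a half-plane $\{(a,c):\lambda a+\mu c\ge0\}$ with $\lambda^2+\mu^2=1$. Taking $s=0$ gives the inequality, and $(1,0)\in Q$ gives $\lambda\ge0$.
\end{proof}

The next lemma is the only estimate of the state that we need.

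\begin{lemma}\label{lem:lipschitz}
Under Assumption \ref{ass},
\[
\sup_{0\le t\le T}\EE|X^u(t)-X^v(t)|^2\le C\|u-v\|_2^2,\qquad u,v\in\cA,
\]
and $G$ is continuous on $\cA$.
\end{lemma}

\begin{proof}
Put $Y=X^u-X^v$ and $\Delta f=(\Delta b,\Delta g,\Delta\sigma)=f(\cdot,X^u,u)-f(\cdot,X^v,v)$. Then $|\Delta f|\le C(|Y|+|u-v|)$. It\^o's formula \eqref{eq:ito}, the inequality $|BY+\Delta g|^2\le2|BY|^2+2|\Delta g|^2$ and \eqref{eq:coercive} give
\begin{align*}
\EE|Y(t)|^2&=\EE\int_0^t\big[2\la AY,Y\ra+2(\Delta b,Y)+|BY+\Delta g|^2+|\Delta\sigma|^2\big]ds\\
&\le C\,\EE\int_0^t\big[|Y|^2+|u-v|^2\big]ds .
\end{align*}
Gronwall's inequality yields the estimate. Continuity of $G$ follows from this estimate, the bound $|\phi(x)-\phi(x')|\le C(1+|x|+|x'|)|x-x'|$ and the Cauchy--Schwarz inequality.
\end{proof}

The last lemma is the familiar differentiability of an integral functional of quadratic growth (cf.\ \cite{Kra}).

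\begin{lemma}\label{lem:taylor}
Let $(S,m)$ be a finite measure space and $D$ a convex subset of a separable Hilbert space. Let $\psi:S\times D\to\mathbb R$ and its G\^ateaux gradient $\psi_z$ be measurable. Suppose that, for a.e.\ $s$, the map $\psi_z(s,\cdot)$ is continuous and $|\psi_z(s,z)|\le a(s)+C|z|$, where $a\in L^2(m)$. Then, for $D$-valued square integrable functions $Z,\bar Z$ with $\bar Z$ fixed,
\[
R_\psi(Z,\bar Z):=\int_S\big[\psi(s,Z)-\psi(s,\bar Z)-(\psi_z(s,\bar Z),Z-\bar Z)\big]dm=o(\|Z-\bar Z\|_2)
\]
as $\|Z-\bar Z\|_2\to0$.
\end{lemma}

\begin{proof}
By the fundamental theorem of calculus and the Cauchy--Schwarz inequality,
\[
|R_\psi(Z,\bar Z)|^2\le\|Z-\bar Z\|_2^2\int_0^1\!\!\int_S\big|\psi_z(s,\bar Z+\theta(Z-\bar Z))-\psi_z(s,\bar Z)\big|^2dm\,d\theta .
\]
Every sequence $Z_n\to\bar Z$ in $L^2$ has a subsequence that converges a.e.\ and is dominated by a function in $L^2(m)$. Along that subsequence the double integral tends to $0$ by dominated convergence. Hence it tends to $0$ as $Z\to\bar Z$ in $L^2$.
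\end{proof}

\section{Stochastic Maximum Principle}

For $P=(p,q,r)\in\mathbb H$ and $\lambda\in\mathbb R$, the Hamiltonian is
\begin{align*}
\cH(t,z,P,\lambda)&=(f(t,z),P)+\lambda l(t,z)\\
&=(b(t,z),p)+(g(t,z),q)+\int_E(\sigma(t,e,z),r(e))\,\nu(de)+\lambda l(t,z).
\end{align*}
By Assumption \ref{ass} and dominated convergence on $E$, its gradient
$\cH_z=b_z^*p+g_z^*q+\int_E\sigma_z^*r\,d\nu+\lambda l_z$
is continuous in $z$ and satisfies
\begin{equation}\label{eq:Hbound}
|\cH_z(t,z,P,\lambda)|\le C|P|+C|\lambda|(1+|z|).
\end{equation}

Fix $\bar u\in\cA$, and put $\bar X=X^{\bar u}$ and $\bar Z=(\bar X,\bar u)$. For $(\lambda,\mu)\in\mathbb R^2$, the adjoint equation for $P=(p,q,r)$ is
\begin{equation}\label{eq:adjoint}
\left\{
\begin{aligned}
dp(t)={}&-\big[A^*(t)p(t)+B^*(t)q(t)+\cH_x(t,\bar Z(t),P(t),\lambda)\big]dt\\
&+q(t)\,dW(t)+\int_E r(t,e)\,\tilde N(de,dt),\\
p(T)={}&\lambda\Phi_x(\bar X(T))+\mu\phi_x(\bar X(T)).
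\end{aligned}
\right.
\end{equation}
It has a unique solution $P\in M^2(V\times H\times H_\nu)$ with $p\in S^2(H)$ (Lemma \ref{lem:backward}). With this solution, put
\[
h^{\lambda,\mu}(t)=\cH_u(t,\bar Z(t),P(t),\lambda),
\]
which belongs to $M^2(U)$ by \eqref{eq:Hbound}. Both \eqref{eq:adjoint} and $\cH_u$ are linear in $(P,\lambda,\mu)$, so uniqueness gives
\begin{equation}\label{eq:linear}
h^{\lambda,\mu}=\lambda h^{1,0}+\mu h^{0,1}.
\end{equation}

We now show that $h^{\lambda,\mu}$ is the gradient of the Lagrangian at $\bar u$.

\begin{lemma}\label{lem:gradient}
Let Assumption \ref{ass} hold, fix $(\lambda,\mu)\in\mathbb R^2$, and put $L=\lambda J+\mu G$. As $u\to\bar u$ in $\cA$,
\[
L(u)-L(\bar u)=(h^{\lambda,\mu},u-\bar u)_2+o(\|u-\bar u\|_2).
\]
\end{lemma}

\begin{proof}
Let $P$ solve \eqref{eq:adjoint}, and set
\[
\psi(t,z)=\cH(t,z,P(t),\lambda),\qquad \Psi=\lambda\Phi+\mu\phi .
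\]
These functions do not depend on the control $u$. Put $Z=(X^u,u)$, $Y=X^u-\bar X$ and $\Delta f=f(\cdot,Z)-f(\cdot,\bar Z)$. By the definition of $\cH$,
\[
L(u)-L(\bar u)=\EE\int_0^T\big[\psi(t,Z)-\psi(t,\bar Z)-(\Delta f,P)\big]dt+\EE\big[\Psi(X^u(T))-\Psi(\bar X(T))\big].
\]
Apply It\^o's formula \eqref{eq:ito} to $(p,Y)$. We have $Y(0)=0$, and the terms containing $A$ and $B$ cancel. Therefore
\[
\EE\big(\Psi_x(\bar X(T)),Y(T)\big)=\EE\int_0^T\big[(\Delta f,P)-(\psi_x(t,\bar Z),Y)\big]dt .
\]
Eliminate $(\Delta f,P)$ between these two equations. Since $\psi_u(t,\bar Z)=h^{\lambda,\mu}$, we obtain the exact identity
\begin{equation}\label{eq:identity}
L(u)-L(\bar u)=(h^{\lambda,\mu},u-\bar u)_2+R_\psi(Z,\bar Z)+R_\Psi(X^u(T),\bar X(T)),
\end{equation}
where the remainders are taken over $[0,T]\times\Omega$ and $\Omega$ respectively. Lemma \ref{lem:taylor} applies to $\psi$ by \eqref{eq:Hbound}, and to $\Psi$ by Assumption \ref{ass}(iii). By Lemma \ref{lem:lipschitz}, $\|Z-\bar Z\|_2$ and $\|Y(T)\|_2$ are at most $C\|u-\bar u\|_2$. So both remainders are $o(\|u-\bar u\|_2)$.
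\end{proof}

The main result is \cite[Theorem 4.5]{MST}, with the added conclusion $\lambda\ge0$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and that $(\bar u;\bar X)$ is an optimal pair for Problem \ref{prob}. Then there are $\lambda\ge0$ and $\mu\in\mathbb R$ with $\lambda^2+\mu^2=1$ such that the solution $(p,q,r)$ of \eqref{eq:adjoint} satisfies, for $dt\otimes d\mathbb P$-a.e.\ $(t,\omega)$,
\begin{equation}\label{eq:MP}
\big(\cH_u(t,\bar X(t),\bar u(t),p(t),q(t),r(t,\cdot),\lambda),\,w-\bar u(t)\big)\ge0\qquad\text{for all }w\in U_{ad}.
\end{equation}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:lipschitz} and \ref{lem:gradient} verify the hypotheses of Lemma \ref{lem:multiplier}, with $h_0=h^{1,0}$ and $h_1=h^{0,1}$. Let $(\lambda,\mu)$ be the resulting multipliers and put $h=h^{\lambda,\mu}$. By \eqref{eq:linear},
\[
\EE\int_0^T(h(t),v(t)-\bar u(t))\,dt\ge0,\qquad v\in\cA .
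\]
For $w\in U_{ad}$, let $\Gamma_w$ be the predictable set on which $(h,w-\bar u)<0$. The control equal to $w$ on $\Gamma_w$ and to $\bar u$ elsewhere is admissible, so $\Gamma_w$ is null. Discard the union of these null sets over a countable dense subset of $U_{ad}$. Then \eqref{eq:MP} follows by continuity in $w$.
\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

This appendix contains background on the forward and backward equations. None of it involves optimality. Put $\mathbb V=V\times H\times H_\nu$ and $\mathbb V^*=V^*\times H\times H_\nu$. We say that a process $Y$ \emph{has coefficients} $F=(F_1,F_2,F_3)$ if
\[
dY(t)=F_1(t)\,dt+F_2(t)\,dW(t)+\int_EF_3(t,e)\,\tilde N(de,dt)\quad\text{in }V^*.
\]
We use the It\^o formula of Gy\"ongy and Krylov \cite{GK} in polarized form and after taking expectations; see also \cite[Lemma 2.1]{TM}.

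\begin{lemma}[It\^o's formula]\label{lem:ito}
Let $Y,Y'\in M^2(V)$ have coefficients $F,F'\in M^2(\mathbb V^*)$ and initial values in $L^2(\Omega;H)$. Then $Y,Y'\in S^2(H)$, and
\begin{equation}\label{eq:ito}
\begin{aligned}
\EE(Y(t),Y'(t))={}&\EE(Y(0),Y'(0))\\
&+\EE\int_0^t\big[\la F_1,Y'\ra+\la F_1',Y\ra+(F_2,F_2')+(F_3,F_3')\big]ds .
\end{aligned}
\end{equation}
The same holds with any initial time in place of $0$.
\end{lemma}

The next statement is a special case of Gy\"ongy's theorem on monotone coercive equations \cite{Gy}. It is also contained in \cite[Theorem 3.1]{BLZ}, with $\alpha=2$, $\beta=0$ and $\rho=0$ in the notation used there.

\begin{lemma}[Forward equation]\label{lem:forward}
Let $A,B$ satisfy Assumption \ref{ass}(i). Let $k(t,\omega,y)\in\mathbb H$ be predictable and uniformly Lipschitz in $y\in H$, with $k(\cdot,0)\in M^2(\mathbb H)$, and let $F\in M^2(\mathbb V^*)$. For each initial value in $H$ there is a unique $Y\in M^2(V)\cap S^2(H)$ with coefficients $(AY,BY,0)+k(\cdot,Y)+F$.
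\end{lemma}

We also use martingale representation (see \cite{TL}): every real square integrable martingale of our filtration is a constant plus integrals against $W$ and $\tilde N$ with square integrable predictable integrands. By taking coordinates, the same holds in any separable Hilbert space.

The solvability of backward equations with jumps is known; see \cite[Section 5]{MDST}. For completeness we prove the linear case that we need. The method is transposition, as in \cite{Ben,LZ}.

\begin{lemma}[Adjoint equation]\label{lem:backward}
Under Assumption \ref{ass}, equation \eqref{eq:adjoint} has a unique solution $P=(p,q,r)\in M^2(\mathbb V)$ with $p\in S^2(H)$.
\end{lemma}

\begin{proof}
Define uniformly bounded operators $\Lambda(t):V\to\mathbb V^*$ by $\Lambda y=(Ay,By,0)+f_x(\cdot,\bar Z)y$. Put $\ell=\lambda l_x(\cdot,\bar Z)\in M^2(H)$, and let $\xi\in L^2(\Omega;H)$ be the terminal value in \eqref{eq:adjoint}. That equation says that $p$ has coefficients $(-\Lambda^*P-\ell,q,r)$ and $p(T)=\xi$.

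For $F\in M^2(\mathbb V^*)$, let $Y^F$ be the process that starts at $0$ and has coefficients $\Lambda Y^F+F$. It is linear in $F$. The computation in Lemma \ref{lem:lipschitz} gives $\sup_t\EE|Y^F(t)|^2\le C\|F\|_2^2$, because the new term $2\la F_1,Y^F\ra\le2\alpha\|Y^F\|_V^2+\|F_1\|_{V^*}^2/(2\alpha)$ is absorbed by \eqref{eq:coercive}. By the Riesz theorem, there is a unique $P\in M^2(\mathbb V)$ such that
\begin{equation}\label{eq:riesz}
\EE\int_0^T\la F,P\ra\,dt=\EE(\xi,Y^F(T))+\EE\int_0^T(\ell,Y^F)\,dt,\qquad F\in M^2(\mathbb V^*).
\end{equation}
By \eqref{eq:ito}, every solution of \eqref{eq:adjoint} satisfies \eqref{eq:riesz}. This proves uniqueness.

Conversely, take $P$ from \eqref{eq:riesz} and put
\[
\eta=\Lambda^*P+\ell\in M^2(V^*),\qquad \hat p(t)=\EE\Big[\xi+\int_t^T\eta\,ds\,\Big|\,\mathscr F_t\Big].
\]
By martingale representation in $V^*$, the process $\hat p$ has coefficients $(-\eta,\hat q,\hat r)$ for some square integrable $V^*$-valued $\hat q,\hat r$. Write $\hat P=(\hat p,\hat q,\hat r)$. Let $Y$ start at $0$ and have arbitrary coefficients $D\in M^2(V\times V\times L^2(E,\nu;V))$. Then $Y=Y^F$ with $F=D-\Lambda Y$, and
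\[
\EE\int_0^T\la D,P\ra\,dt=\EE(\xi,Y(T))+\EE\int_0^T\la\eta,Y\ra\,dt=\EE\int_0^T\la D,\hat P\ra\,dt .
\]
The first equality is \eqref{eq:riesz}. The second is the ordinary product rule for $\la\hat p,Y\ra$, which applies because $Y$ is a semimartingale in $V$. Since $D$ is arbitrary, $\hat P=P$ a.e. Thus $P$ solves \eqref{eq:adjoint}, with $\hat p$ as the version of $p$.

It remains to show that $p\in S^2(H)$. For a.e.\ $s$ we have $p(s)\in L^2(\Omega;V)$, and \eqref{eq:ito} on $[s,T]$ gives
\[
\EE|p(s)|^2\le\EE|\xi|^2+2\,\EE\int_0^T|\la\eta,p\ra|\,dt .
\]
The process $p$ is right continuous in $V^*$, and the $H$-norm, extended by $+\infty$, is lower semicontinuous on $V^*$. Letting $s\downarrow0$ through such times, Fatou's lemma gives $p(0)\in L^2(\Omega;H)$. Lemma \ref{lem:ito} now yields $p\in S^2(H)$.
\end{proof}

\end{document}
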